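# Total Fenchel instability in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Boţ and Löhne showed that no nonzero finite dimensional space admits a totally Fenchel unstable pair of proper convex functions. We prove the converse: every infinite dimensional real Banach space admits such a pair, with both functions lower semicontinuous. One of the two lower semicontinuous functions can be taken even exactly when the space has an infinite dimensional separable quotient. For two even lower semicontinuous functions the finite dimensional theorem survives in some infinite dimensional spaces: $\ell_\infty(\Gamma)$ admits such a pair if and only if $\Gamma$ is countably infinite.

**Keywords** Fenchel duality · support point · separable quotient · Grothendieck space

**Mathematics Subject Classification** 90C25 · 90C46 · 46B20 · 46B26

## 1 Introduction

Throughout, $E$ is a nonzero real Banach space with closed unit ball $B_E$ and dual $E^*$. For $f:E\to\mathbb R\cup\{+\infty\}$ we write $\operatorname{dom}(f)$ for the effective domain, $f^*$ for the conjugate and $\partial f$ for the subdifferential. The indicator function of a set $C$ is $\delta_C$. Any two proper convex functions $f,g$ satisfy

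$$(f+g)^*(x^*)\le f^*(x^*-y^*)+g^*(y^*)\qquad(x^*,y^*\in E^*).\tag{1}$$

Let $S(f,g)$ be the set of those $x^*$ for which some $y^*$ gives equality in (1). These are the linear perturbations for which the problem $\inf(f+g-x^*)$ has no duality gap and a solvable Fenchel dual. The pair satisfies *Fenchel duality* if $0\in S(f,g)$ and *stable Fenchel duality* if $S(f,g)=E^*$. Following Simons [15], it is *totally Fenchel unstable* if $S(f,g)=\{0\}$.

Recall that $x_0\in C$ is a *support point* of $C$ if some nonzero functional attains its supremum over $C$ at $x_0$. Simons obtained a totally Fenchel unstable pair from any bounded closed convex set with an extreme point that is not a support point. Following an idea of Borwein, he exhibited such a set in $\ell_2$. Boţ and Csetnek [2] related the absence of duality gaps in this example to weak\* extremality of the point. Boţ and Löhne [3] answered a question of Simons by proving that total instability is impossible in finite dimensions. In general Banach spaces, Ernst and Théra [6] showed that an interior point condition is in a certain sense necessary for stable duality. Their result concerns failure at some perturbation, not at all nonzero ones. This leaves the following question.

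**Problem** *Which Banach spaces admit a totally Fenchel unstable pair of proper, convex and lower semicontinuous functions?*

The domains of such a pair must have empty interior, yet no closed hyperplane may separate them. In a separable space one can start from a symmetric compact convex set with dense span. However, a closed symmetric convex set with dense span and empty interior exists only if $E$ has an infinite dimensional separable quotient [14]. By a recent preprint [11] (see also [1]), it is consistent with ZFC that some infinite dimensional Banach space has no such quotient.

We show that the Problem nevertheless has a complete answer in ZFC, and that symmetry changes this answer. For proper, convex and lower semicontinuous functions we prove the following.

- A totally Fenchel unstable pair exists if and only if $\dim E=\infty$ (Theorem 2).
- Such a pair with $f$ even exists if and only if $E$ has an infinite dimensional separable quotient (Theorem 3).
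- On $\ell_\infty(\Gamma)$, such a pair with both $f$ and $g$ even exists if and only if $\Gamma$ is countably infinite (Theorem 4).

The first statement says that the theorem of Boţ and Löhne characterizes finite dimension. The third says that, for even functions, it remains true in some classical infinite dimensional spaces.

On the way we sharpen the finite dimensional theorem by a dimension-free bound on the dual solution (Proposition 1). We also determine which lower semicontinuous functions occur in a totally Fenchel unstable pair whose sum attains its infimum (Proposition 2).

## 2 The result

We abbreviate lower semicontinuous to lsc and put $h=f+g$. A *separable quotient* is always meant to be infinite dimensional. The weak\* closure of $C\subseteq E$ in $E^{**}$ is denoted by $\widetilde C$. We call $E$ a *Grothendieck space* if weak\* convergent sequences in $E^*$ converge weakly. The following facts are known; see [14] for (a) and [9, 10] for (b).

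**Theorem 1** *Let $E$ be infinite dimensional.*

*(a) $E$ has a separable quotient if and only if it has a dense subspace that is not barrelled.*

*(b) If $E$ is reflexive, or if $E^*$ contains an isomorphic copy of $\ell_1$, then $E$ has a separable quotient.*

We also need some elementary observations. The set $S(f,g)$ does not change if we translate both functions by the same vector, add constants, or move a continuous linear functional from one function to the other. By (1) it contains every $x^*$ with $h^*(x^*)=+\infty$. If $0\in S(f,g)$, then the two domains intersect, since otherwise $h^*\equiv-\infty$. The Fenchel–Young equality gives

$$\partial f(x)+\partial g(x)\subseteq S(f,g)\qquad(x\in E).\tag{2}$$

The mechanism of Simons' example is the implication

$$\operatorname{dom}(f)\cap\operatorname{dom}(g)=\{0\},\quad \partial f(0)=\partial g(0)=\{0\}\quad\Longrightarrow\quad S(f,g)=\{0\}.\tag{3}$$

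Indeed, after normalizing $f(0)=g(0)=0$ we have $h^*\equiv0$, while $f^*$ and $g^*$ are nonnegative and vanish only at the origin.

The next lemma is the referee's argument recorded in [3, Remark 1].

**Lemma 1** *Let $f,g$ be proper and convex with $h^*(0)=f^*(-y^*)+g^*(y^*)$. Suppose that $u^*\in E^*$ and $\alpha\in\mathbb R$ satisfy $u^*\le\alpha$ on $\operatorname{dom}(f)$ and $u^*=\alpha$ on $\operatorname{dom}(h)$. Then*

$$h^*(u^*)=f^*(u^*-y^*)+g^*(y^*).$$

*Proof* The right-hand side is at most $\alpha+f^*(-y^*)+g^*(y^*)=\alpha+h^*(0)=h^*(u^*)$. The reverse inequality is (1). □

The lemma applies to a functional that is constant on $\operatorname{dom}(f)$. With the appropriate sign, it also applies to one that separates the two domains. Consequently,

$$S(f,g)=\{0\},\ f\text{ lsc}\quad\Longrightarrow\quad \operatorname{dom}(f)\text{ has dense affine hull and empty interior.}\tag{4}$$

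For the last assertion, recall that $f$ is continuous on the interior of its domain. If this interior met $\operatorname{dom}(g)$, the Moreau–Rockafellar theorem would give $S(f,g)=E^*$. If it were nonempty and missed $\operatorname{dom}(g)$, the domains could be separated.

We first treat the finite dimensional case. For two positive definite quadratic forms, the following statement reduces to the existence of a generalized eigenvector.

**Proposition 1** *Let $\dim E<\infty$ and let $f,g$ be proper and convex with $h^*(0)=f^*(-y^*)+g^*(y^*)$. For every $\varepsilon>0$ there are $u^*\in E^*$ with $0<\|u^*\|<\varepsilon$ and $\lambda\in[0,1]$ such that*

$$h^*(u^*)=f^*(-y^*+\lambda u^*)+g^*\big(y^*+(1-\lambda)u^*\big).$$

*In particular, the perturbed problem has a dual solution within distance $\|u^*\|$ of $y^*$.*

*Proof* We may assume that $y^*=0$. If $h^*=+\infty$ at arbitrarily small nonzero points, then (1) gives the claim. So let $h^*$ be finite near $0$.

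If one of the domains lies in a hyperplane, or if the two can be separated, we apply Lemma 1 to a small multiple of the corresponding functional. Otherwise the interiors of the domains meet. By [13, Theorem 9.3] we may then replace $f$ and $g$ by their lsc hulls. After adding constants we have $\inf f=\inf g=\inf h=0$. The set $Z=\{f=0\}\cap\{g=0\}$ is nonempty and compact, because $h^*$ is finite near $0$.

Suppose that $\partial f(x)\ne\{0\}$ for some $x\in Z$. Then $\partial f(x)$ contains arbitrarily small nonzero elements, and $0\in\partial g(x)$, so the claim holds with $\lambda=1$. The same applies to $g$. Hence we may assume that both subdifferentials equal $\{0\}$ on $Z$. Then $Z$ has an open neighbourhood $V$, contained in both domains, on which all subgradients of $f$ and $g$ have norm less than $\varepsilon/2$.

It suffices to find $x\in V\setminus Z$, $p^*\in\partial f(x)$ and $q^*\in\partial g(x)$ such that one of $p^*,q^*$ is a nonnegative multiple of the other. Indeed, $u^*=p^*+q^*$ is then nonzero because $x$ does not minimize $h$, and the Fenchel–Young equality gives the claim.

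If $\{g=0\}\neq Z$, then by convexity some $x\in V\setminus Z$ has $g(x)=0$, and we take $q^*=0$.

If $\{g=0\}=Z$, then $K=\{g\le\tau\}$ is a compact subset of $V$ for small $\tau>0$. Let $x$ be an extreme point of $K$ at which $f$ attains its maximum over $K$. Then $g(x)=\tau$. Any $p^*\in\partial f(x)$ satisfies $\langle p^*,v-x\rangle\le f(v)-f(x)\le0$ for $v\in K$. By [13, Corollary 23.7.1], $p^*$ is a nonnegative multiple of an element of $\partial g(x)$. □

Next we describe the functions that have a totally unstable partner.

**Proposition 2** *For a proper, convex and lsc function $f$ on $E$ the following are equivalent.*

*(a) There is a proper, convex and lsc function $g$ such that $S(f,g)=\{0\}$ and $f+g$ attains its infimum.*

*(b) The set $\operatorname{dom}(f)$ has empty interior, and $\partial f(x_0)$ is a singleton for some $x_0$.*

*Proof* (a)⇒(b). The interior is empty by (4). Let $x_0$ minimize $h$ and let $y^*$ be a dual solution. Then $-y^*\in\partial f(x_0)$ and $y^*\in\partial g(x_0)$. By (2), $\partial f(x_0)+y^*\subseteq\{0\}$.

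(b)⇒(a). We may assume that $x_0=0$, $f(0)=0$ and $\partial f(0)=\{0\}$, so that $f\ge0$. Put

$$A=\{f\le1\}\cap B_E,\qquad P=\bigcup_{n\ge1} nA.$$

Then $P$ is a convex cone containing $\operatorname{dom}(f)$. It is dense, because a functional that is nonpositive on $\operatorname{dom}(f)$ belongs to $\partial f(0)$. By Baire's theorem, $P\neq E$. Choose $w\notin P$ and define

$$D=\{tw-\sqrt t\,a:\ 0\le t\le1,\ a\in A\}.\tag{5}$$

This set is bounded. It is convex because $0\in A$ and the square root is concave. To see that it is closed, let $t_nw-\sqrt{t_n}\,a_n$ converge, and assume $t_n\to t$. If $t=0$, the limit is $0$. If $t>0$, then $(a_n)$ converges in $A$.

If $tw-\sqrt t\,a\in P$, then $tw\in P$, so $t=0$. Hence $D\cap\operatorname{dom}(f)=\{0\}$.

If $x^*\le0$ on $D$, then $\sqrt t\,\langle x^*,w\rangle\le\langle x^*,a\rangle$ for all $t\in(0,1]$ and $a\in A$. Letting $t\to0$ gives $x^*\ge0$ on $P$, so $x^*=0$. Thus $0$ is not a support point of $D$, and (3) applies with $g=\delta_D$. □

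Condition (b) holds, for instance, for the Dirichlet integral on $L^2[0,1]$. It also holds for the indicator function of the positive cone of $L^p[0,1]$, $1\le p<\infty$.

It remains to find a function satisfying (b) in an arbitrary infinite dimensional space. The first case below is close to the description of non-Grothendieck spaces by cones due to Polyrakis and Xanthos [12].

**Proposition 3** *Every infinite dimensional Banach space $E$ contains a closed convex set $C$ with empty interior such that $0\in C$ and $0$ is not a support point of $C$. If $E$ has a separable quotient, then $C$ can be taken symmetric.*

*Proof* Suppose first that $Q:E\to Z$ is a quotient map onto an infinite dimensional separable space. Let $K\subseteq Z$ be the closed absolutely convex hull of a null sequence with dense span. Then $K$ is compact. Since $Q$ is open, the symmetric set $C=Q^{-1}(K)$ has empty interior and dense span, as required.

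For a general space we distinguish two cases.

(a) *$E$ is not a Grothendieck space.* There are a weak\* null sequence $(z_n^*)$ and $x^{**}\in E^{**}$ with $\langle x^{**},z_n^*\rangle\ge1$ for all $n$. Put $c=\|x^{**}\|$ and

$$C=\{x\in E:\ \langle z_n^*,x\rangle\ge-1/n\text{ for all }n\}.$$

If $x+\delta B_E\subseteq C$ with $\delta>0$, then $\langle z_n^*,x\rangle\ge\delta/c-1/n$ for all $n$. This is impossible, so $C$ has empty interior.

Define $L:E\to c_0$ by $Lx=(\langle z_n^*,x\rangle)_n$. We claim that

$$\text{for each }v\in c_0\text{ there is }w\in E\text{ with }\|w\|\le2c\|v\|\text{ and }Lw\ge v.\tag{6}$$

First, every $v\in B_{c_0}$ lies in the closure of the convex set $L(cB_E)-c_0^+$. Otherwise some $a\in\ell_1$ separates $v$ strictly from this set. Such an $a$ is nonnegative, and

$$\langle a,v\rangle>c\,\Big\|\sum_n a_nz_n^*\Big\|\ge\sum_na_n\langle x^{**},z_n^*\rangle\ge\|a\|_1,$$

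which is absurd. Thus for any $v_0\in c_0$ there are $w_0\in E$ and $v_1\in c_0$ with

$$v_0\le Lw_0+v_1,\qquad \|w_0\|\le c\|v_0\|,\qquad \|v_1\|\le\tfrac12\|v_0\|.$$

Iterating and putting $w=\sum_j w_j$ proves (6).

Now let $x\in E$ and $\varepsilon>0$. Let $v$ be obtained from $-Lx$ by setting so many initial coordinates to zero that $2c\|v\|<\varepsilon$. With $w$ from (6) we have $\|w\|<\varepsilon$ and $\langle z_n^*,x+w\rangle\ge0$ for all large $n$. Hence a small positive multiple of $x+w$ lies in $C$. The cone generated by $C$ is therefore dense, and $0$ is not a support point of $C$.

(b) *$E$ is a Grothendieck space.* A weakly Cauchy sequence in $E^*$ converges weak\*, and hence weakly. By Rosenthal's $\ell_1$-theorem and the Eberlein–Šmulian theorem [5], either $E^*$ contains $\ell_1$ or $E$ is reflexive. By Theorem 1(b), $E$ has a separable quotient, and the first paragraph applies. □

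We can now answer the Problem.

**Theorem 2** *For a nonzero real Banach space $E$ the following are equivalent.*

*(i) $E$ is infinite dimensional.*

*(ii) There is a totally Fenchel unstable pair of proper convex functions on $E$.*

*(iii) There is a totally Fenchel unstable pair of proper, convex and lsc functions on $E$ for which no perturbation has a duality gap, that is,*

$$(f+g)^*(x^*)=\inf_{y^*\in E^*}\big\{f^*(x^*-y^*)+g^*(y^*)\big\}\quad\text{for all }x^*\in E^*.$$

*(iv) Some bounded closed convex subset of $E$ has an extreme point that is not a support point.*

*Proof* The implication (iii)⇒(ii) is trivial, and (iv)⇒(ii) is Simons' example, which follows from (3). The implication (ii)⇒(i) is the theorem of [3] and is contained in Proposition 1.

Assume (i), and take $C$ from Proposition 3. Apply the construction (5) to the function $\delta_C$. This gives a bounded closed convex set $D$ containing $0$, of which $0$ is not a support point. We claim that

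$$\widetilde D\cap(-\widetilde D)=\{0\}.\tag{7}$$

By weak\* compactness, each element of $\widetilde D$ has the form $tw-\sqrt t\,a$ with $t\in[0,1]$ and $a\in\widetilde A$. If two such elements have sum zero, then

$$(t+t')w=\sqrt t\,a+\sqrt{t'}\,a'\in2\widetilde A\cap E=2A.$$

Since $w\notin P$, we get $t=t'=0$, which proves (7). In particular, $0$ is an extreme point of $D$, and (iv) holds.

By (3), the pair $f=\delta_{-D}$, $g=\delta_D$ is totally Fenchel unstable, and $h^*\equiv0$. The infimum in (iii) is a nonnegative continuous sublinear function of $x^*$. Its subdifferential at the origin, taken in $E^{**}$, is $\partial f^*(0)\cap\partial g^*(0)=(-\widetilde D)\cap\widetilde D$. By (7) the function vanishes identically, and (iii) holds. □

**Remark 1** For this pair, $\operatorname{epi}(f^*)$ and $\operatorname{epi}(g^*)$ are weak\* closed convex cones with no nonzero opposite directions. Their sum is $\{(0,0)\}\cup\big(E^*\times(0,\infty)\big)$, which is not even norm closed. So the closedness criterion [13, Corollary 9.1.2], on which the geometric proof in [3] rests, fails for weak\* closed cones in $E^*\times\mathbb R$ whenever $\dim E=\infty$.

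## 3 The case of even functions

The set built in case (a) of Proposition 3 is one-sided. The next theorem shows that this cannot be avoided unless $E$ has a separable quotient.

**Theorem 3** *A Banach space $E$ admits a totally Fenchel unstable pair of proper, convex and lsc functions $f,g$ with $f$ even if and only if $E$ has a separable quotient.*

*Proof* If $E$ has a separable quotient, apply Proposition 2 to $f=\delta_C$, where $C$ is the symmetric set of Proposition 3.

Conversely, let $S(f,g)=\{0\}$ with $f$ even. The set $A=\{f\le f(0)+1\}$ is closed and absolutely convex, and it spans the same subspace $V$ as $\operatorname{dom}(f)$. By (4), $V$ is dense and $A$ has empty interior. The set $A$ is a barrel in $V$. It is not a neighbourhood of $0$ in $V$, since otherwise, being closed in $E$, it would contain a ball of $E$. Thus $V$ is not barrelled, and Theorem 1(a) applies. □

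According to [11], the statement that every infinite dimensional Banach space has a separable quotient is independent of ZFC, relative to the consistency of a measurable cardinal. Granting that result, the version of Theorem 2 with $f$ even and both functions lsc is independent as well.

We now require both functions to be even. The following positive result is in the spirit of von Neumann's theorem on dense operator ranges with trivial intersection (see [7]). It covers all infinite dimensional separable spaces, as well as $\ell_\infty$.

**Proposition 4** *Suppose that $E$ has a separable quotient and that countably many elements of $E^*$ separate the points of $E$. Then there are bounded closed absolutely convex sets $A,B\subseteq E$ with $S(\delta_A,\delta_B)=\{0\}$.*

*Proof* Let $Q$ be a quotient map onto an infinite dimensional separable space. Lifting a Markushevich basis of that space gives a biorthogonal system $(e_n,z_n^*)$ in $E\times E^*$ with the following properties: each $z_n^*$ vanishes on $\ker Q$, and $\operatorname{span}\{e_n\}+\ker Q$ is dense.

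Let $(\xi_n^*)\subseteq B_{E^*}$ be a sequence that separates points and in which each term occurs infinitely often. Choose $\eta_n>0$ with $\sum_n\eta_n\|e_n\|<1$. Then

$$Tx=x-\sum_n\eta_n\langle\xi_n^*,x\rangle e_n$$

is an automorphism of $E$. Put

$$B=\{x\in B_E:\ |\langle z_n^*,x\rangle|\le\eta_n/n\text{ for all }n\},\qquad A=T^{-1}(B).$$

The span of $B$ contains $\operatorname{span}\{e_n\}+\ker Q$, so both sets have dense span. If $x\in A\cap B$, then

$$\eta_n|\langle\xi_n^*,x\rangle|=|\langle z_n^*,x-Tx\rangle|\le2\eta_n/n\quad\text{for all }n.$$

Since each $\xi_n^*$ is repeated infinitely often, $x=0$. Now apply (3). □

A separable quotient alone is not sufficient. For the next two lemmas let $E=\ell_\infty(\Gamma)=C(\beta\Gamma)$ with $\Gamma$ uncountable. This is a Grothendieck space [8]. By a *signed average* we mean a finite sum $\sum_i a_i\varphi_i$ with $\sum_i|a_i|=1$.

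**Lemma 2** *Let $R\subseteq E^*$ be weak\* closed and absolutely convex, and suppose that $R$ contains no line. Then there is $M<\infty$ such that every bounded sequence in $R$ has a signed average of norm at most $M$.*

*Proof* Suppose not. For a given $n\in\mathbb N$, take a bounded sequence in $R$ all of whose signed averages have norm greater than $n$. We renormalize it by James' blocking argument.

Let $m_j$ be the infimum of the norms of the signed averages that use only indices $\ge j$. Then $m_j$ increases to some $m\in[n,\infty)$. Fix $j_0$ with $m_{j_0}>3m/4$. Choose signed averages of norm less than $3m/2$ on successive disjoint index sets beyond $j_0$, and divide them by $3m/2$. This gives a sequence $(\varphi_i^n)_i$ in $B_{E^*}\cap\frac1nR$ all of whose signed averages have norm greater than $1/2$.

Regard all the $\varphi_i^n$ as elements of $L^1(\mu)$ for a single probability measure $\mu$ on $\beta\Gamma$. For each $n$, some term $\psi_n$ of $(\varphi_i^n)_i$ satisfies

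$$\int_{\{|\psi_n|>n\}}|\psi_n|\,d\mu>\tfrac14.\tag{8}$$

Otherwise each $\varphi^n_i$ would be within $1/4$ of a function $\theta_i$ with $|\theta_i|\le n$. For suitable signs, $\frac1k\sum_{i\le k}\pm\theta_i$ has $L^2(\mu)$-norm at most $n/\sqrt k$. For large $k$, the corresponding signed average of the $\varphi_i^n$ would then have norm less than $1/2$.

By (8), the sequence $(\psi_n)$ is not uniformly integrable. By the Dunford–Pettis theorem it is not weakly null. On the other hand, it is bounded and all its weak\* cluster points lie in $\bigcap_n\frac1nR=\{0\}$. So it is weak\* null, which contradicts the Grothendieck property. □

For a countable set $\Delta\subseteq\Gamma$, let $U_\Delta$ be the set of countably supported $x\in B_E$ that vanish on $\Delta$. Disjointly supported vectors $x_\alpha\in B_E$ satisfy $\sum_\alpha|\langle\varphi,x_\alpha\rangle|\le\|\varphi\|$ for every $\varphi\in E^*$. Hence each $\varphi$ vanishes on some $U_\Delta$, since otherwise transfinite recursion would produce uncountably many nonzero terms in this sum.

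We call $(t,c)\in\mathbb R^2$ *admissible* for $f$ if, for every countable $\Delta$ and every $\varepsilon>0$, there are $x\in U_\Delta$ and $\varphi\in E^*$ with

$$\langle\varphi,x\rangle>t-\varepsilon,\qquad f^*(\varphi)<c+\varepsilon.\tag{9}$$

**Lemma 3** *Let $f_1,f_2$ be even, proper, convex and lsc, with $f_i(0)=0$ and with domains of dense span. Let $(t_i,c_i)$ be admissible for $f_i$, and let $\Delta_0\subseteq\Gamma$ be countable. Then there are $x\in U_{\Delta_0}$ and $\psi_1,\psi_2\in E^*$ with*

$$\langle\psi_i,x\rangle\ge t_i,\qquad f_i^*(\psi_i)\le c_i\qquad(i=1,2).$$

*Proof* Write $f,t,c$ for either of the two triples. We first show that $\varphi$ in (9) can be chosen with a norm bound independent of $\Delta$ and $\varepsilon$.

The set $R=\{f^*\le c+1\}$ is weak\* closed and absolutely convex. It contains no line, because the direction of such a line would annihilate $\operatorname{dom}(f)$. Let $M$ be given by Lemma 2.

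Fix $\Delta$ and $\varepsilon\in(0,1)$. By transfinite recursion choose pairs $(x_\alpha,\varphi_\alpha)$, $\alpha<\omega_1$, that satisfy (9) with $\varepsilon/2$, where the $x_\alpha\in U_\Delta$ are disjointly supported. Some infinite sequence of the $\varphi_\alpha$ is bounded.

Rosenthal's lemma [5] states that a nonnegative infinite matrix with uniformly bounded row sums has an infinite principal submatrix whose off-diagonal row sums are below any prescribed positive number. We therefore obtain a sequence of pairs $(x_k,\varphi_k)$, with $(\varphi_k)$ bounded, such that

$$\sum_{l\ne k}|\langle\varphi_k,x_l\rangle|<\varepsilon/2\quad\text{for all }k.$$

Take a signed average $\varphi=\sum_k a_k\varphi_k$ with $\|\varphi\|\le M$, and put $x=\sum_k\operatorname{sgn}(a_k)x_k\in U_\Delta$. Then $\langle\varphi,x\rangle>t-\varepsilon$. Since $f^*$ is even and convex, also $f^*(\varphi)<c+\varepsilon$. This proves the uniform bound.

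Now choose recursively countable sets $\Delta_n\supseteq\Delta_{n-1}$, vectors $x_n\in U_{\Delta_n}$ and uniformly bounded functionals $\varphi_n$ such that:

- $\Delta_n$ contains the supports of $x_1,\dots,x_{n-1}$, and $\varphi_1,\dots,\varphi_{n-1}$ vanish on $U_{\Delta_n}$;
- $(x_n,\varphi_n)$ satisfies (9) with $\varepsilon=1/n$, for $f_1$ if $n$ is odd and for $f_2$ if $n$ is even;
- $\langle\varphi_n,x_1+\dots+x_{n-1}\rangle\ge0$.

The last condition can be achieved by changing the signs of both $x_n$ and $\varphi_n$.

The pointwise sum $x=\sum_nx_n$ belongs to $U_{\Delta_0}$, and $\sum_{l>n}x_l\in U_{\Delta_{n+1}}$. Hence $\langle\varphi_n,x\rangle\ge\langle\varphi_n,x_n\rangle$ for every $n$. Let $\psi_1$ and $\psi_2$ be weak\* cluster points of the odd and the even terms of $(\varphi_n)$, respectively. The conclusion follows because each $f_i^*$ is weak\* lsc. □

The stabilization of suprema in the next proof goes back to Day's proof that $\ell_\infty(\Gamma)$, for uncountable $\Gamma$, has no equivalent strictly convex norm [4].

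**Theorem 4** *Let $\Gamma$ be a nonempty set. The space $\ell_\infty(\Gamma)$ admits a totally Fenchel unstable pair of even, proper, convex and lsc functions if and only if $\Gamma$ is countably infinite.*

*Proof* For finite $\Gamma$ there is no such pair, by Proposition 1. The space $\ell_\infty$ has a separable quotient by Theorem 1(b), and its coordinate functionals separate points, so Proposition 4 provides a pair.

Let $\Gamma$ be uncountable, and suppose that $f_1,f_2$ form such a pair. Put $h=f_1+f_2$. We may assume that $f_i(0)=0$, so that $f_i\ge0$ and $f_i^*\ge0$. By (4), both domains have dense span. For countable $\Delta$ and $r\ge0$ put

$$s_{i,\Delta}(r)=\sup\{f_i(rx):\ x\in U_\Delta\}.$$

As a function of $r$, this is convex, nondecreasing and lsc, hence left continuous, and it vanishes at $0$. It decreases when $\Delta$ grows.

For each rational $r$, the infimum over $\Delta$ is attained, because countable unions of countable sets are countable. Taking one more union and using left continuity, we find a countable $\Delta_0$ such that

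$$s_{i,\Delta}=s_{i,\Delta_0}=:s_i\quad\text{for all countable }\Delta\supseteq\Delta_0\text{ and }i=1,2.$$

Put $s=s_1+s_2$ and $\rho=\sup\{r:s(r)<\infty\}$. If $s$ vanished identically, then $h$ would vanish on a line. Then $h^*$ would equal $+\infty$ at a nonzero point, and this point would belong to $S(f_1,f_2)$. Hence $s\not\equiv0$.

We shall find $r\ge0$ and pairs $(t_i,c_i)$, admissible for $f_i$, such that

$$t_1+t_2>0,\qquad c_1+c_2=r(t_1+t_2)-s(r).\tag{10}$$

There are two cases.

(a) *$s(r)>0$ for some $r<\rho$.* Choose such an $r$ at which $s_1$ and $s_2$ are differentiable. Put $t_i=s_i'(r)$ and $c_i=rt_i-s_i(r)$. Then (10) holds, because $s$ is convex and $s(r)>s(0)$.

To check admissibility, let $\Delta\supseteq\Delta_0$ and $\eta>0$. Since $f_i$ is the supremum of its continuous affine minorants, there are $x\in U_\Delta$ and $\varphi\in E^*$ with

$$r\langle\varphi,x\rangle-f_i^*(\varphi)>s_i(r)-\eta.$$

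For every $r'\ge0$ we also have $r'\langle\varphi,x\rangle-f_i^*(\varphi)\le s_i(r')$. Subtracting gives

$$s_i(r')>s_i(r)+(r'-r)\langle\varphi,x\rangle-\eta\qquad(r'\ge0).$$

By differentiability, $\langle\varphi,x\rangle\to t_i$ as $\eta\to0$. Moreover $f_i^*(\varphi)<r\langle\varphi,x\rangle-s_i(r)+\eta$, and the right-hand side tends to $c_i$. Thus (9) holds for small $\eta$.

(b) *$s=0$ on $[0,\rho)$.* Then $\rho<\infty$ and $s(\rho)=0$. One of the two functions, say $s_1$, equals $+\infty$ on $(\rho,\infty)$. Put

$$r=\rho,\qquad(t_1,c_1)=(1,\rho),\qquad(t_2,c_2)=(0,0).$$

Again (10) holds, and $(0,0)$ is trivially admissible for $f_2$.

Let $\Delta\supseteq\Delta_0$ and $\varepsilon>0$. Since $s_1(\rho+\varepsilon)=+\infty$, there are $x\in U_\Delta$ and $\varphi\in E^*$ with

$$(\rho+\varepsilon)\langle\varphi,x\rangle-f_1^*(\varphi)>\rho+\varepsilon.$$

Then $\langle\varphi,x\rangle>1$. The functional $\varphi'=\varphi/\langle\varphi,x\rangle$ satisfies $\langle\varphi',x\rangle=1$. By convexity and $f_1^*(0)=0$, it also satisfies

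$$f_1^*(\varphi')\le f_1^*(\varphi)/\langle\varphi,x\rangle<\rho+\varepsilon.$$

So $(1,\rho)$ is admissible for $f_1$.

In both cases take $x,\psi_1,\psi_2$ from Lemma 3 and put $u^*=\psi_1+\psi_2$. Then $\langle u^*,x\rangle\ge t_1+t_2>0$, so $u^*\ne0$. Since $x\in U_{\Delta_0}$, we have $h(rx)\le s(r)$. Therefore

$$h^*(u^*)\ge r\langle u^*,x\rangle-h(rx)\ge r(t_1+t_2)-s(r)=c_1+c_2\ge f_1^*(\psi_1)+f_2^*(\psi_2).$$

By (1), $u^*\in S(f_1,f_2)$, a contradiction. □

**Remark 2** For uncountable $\Gamma$, the space $\ell_\infty(\Gamma)$ has a separable quotient. It therefore admits a totally Fenchel unstable lsc pair with one even member, but none with two. Theorems 2 and 3 hold for all Banach spaces. For two even functions we have proved a necessary condition (Theorem 3), a sufficient condition (Proposition 4) and the exact answer for the spaces $\ell_\infty(\Gamma)$. We do not have a characterization among all Banach spaces in this last case.

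## References

1. Argyros, S.A.: A description of the space with no separable quotient presented by OpenAI. arXiv:2611.21328 (2026)
2. Boţ, R.I., Csetnek, E.R.: On an open problem regarding totally Fenchel unstable functions. Proc. Amer. Math. Soc. 137, 1801–1805 (2009)
3. Boţ, R.I., Löhne, A.: On totally Fenchel unstable functions in finite dimensional spaces. Math. Program. 123, 25–31 (2010)
4. Day, M.M.: Strict convexity and smoothness of normed spaces. Trans. Amer. Math. Soc. 78, 516–528 (1955)
5. Diestel, J.: Sequences and Series in Banach Spaces. Springer, New York (1984)
6. Ernst, E., Théra, M.: On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces. Math. Program. 117, 149–161 (2009)
7. Fillmore, P.A., Williams, J.P.: On operator ranges. Adv. Math. 7, 254–281 (1971)
8. Grothendieck, A.: Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$. Canad. J. Math. 5, 129–173 (1953)
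9. Hagler, J., Johnson, W.B.: On Banach spaces whose dual balls are not weak\* sequentially compact. Israel J. Math. 28, 325–330 (1977)
10. Mujica, J.: Separable quotients of Banach spaces. Rev. Mat. Univ. Complut. Madrid 10, 299–330 (1997)
11. OpenAI: Relative independence of the separable quotient problem. Preprint, github.com/openai/math (2026)
12. Polyrakis, I.A., Xanthos, F.: Cone characterization of Grothendieck spaces and Banach spaces containing $c_0$. Positivity 15, 677–693 (2011)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Saxon, S.A., Wilansky, A.: The equivalence of some Banach space problems. Colloq. Math. 37, 217–226 (1977)
15. Simons, S.: From Hahn–Banach to Monotonicity. Springer, Berlin (2008)
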